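\documentclass{article}
\usepackage{mathtools, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{John's Walk Mixes in $\Theta(n^4)$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
John's walk, introduced by Gustafson and Narayanan, samples a convex body $\mK\subset\R^n$ by proposing uniform points from a shrunken copy of the largest inscribed ellipsoid centered at the current point. They bounded its mixing time from a warm start by $O(n^7)$. We show that the same walk, run with radius of order $1/n$, mixes in $O(n^4)$ steps on every convex body, with no logarithmic factor in $n$. This is optimal: on the Euclidean ball the walk needs $\Omega(n^4)$ steps for every choice of radius. We also give a variant with two ellipsoids per step that mixes in $O(n^5\log n)$ steps from the center of mass, where the bound for John's walk is $O(n^8\log n)$.
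\end{abstract}

\section{Introduction}
The standard way to draw a nearly uniform point from a convex body $\mK\subset\R^n$ is to run a geometric random walk. The mixing times of the Ball Walk \cite{KLS} and of Hit and Run \cite{Lov} depend on how well $\mK$ is rounded. Affine-invariant walks remove this dependence by adapting the proposal to the shape of $\mK$ near the current point. The Dikin Walk of Kannan and Narayanan \cite{KN} does so on a polytope with $m$ facets, and mixes in $\Otilde(mn)$ steps from a warm start. Chen, Dwivedi, Wainwright and Yu \cite{CDWY} used approximate John weights to obtain $\Otilde(n^{5/2})$ steps. Following work of Laddha, Lee and Vempala \cite{LLV} and Kook \cite{Kook}, the bound $\Otilde(n^2)$ was recently proved for weighted Dikin walks by Chen and Kook \cite{CK} and by Lu \cite{Lu}. These bounds hide powers of $\log m$. Chen and Kook also prove an $\Otilde(n\bar\nu)$ bound on any body equipped with a strongly self-concordant barrier of symmetry parameter $\bar\nu$. By \cite{LLV}, this covers the universal and entropic barriers, with $\bar\nu=O(n^2)$ up to powers of the KLS constant. Evaluating those two barriers requires integrating over a convex body.

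John's walk \cite{GN} needs no barrier. It is defined on every convex body in terms of maximum volume inscribed ellipsoids alone. Gustafson and Narayanan proved that, with radius $r=cn^{-5/2}$, it comes within total variation distance $\epsilon$ of uniform in $O(n^7\log(M/\epsilon))$ steps from an $M$-warm start. To our knowledge this has remained the best bound for this walk; see the account in \cite[Section 1.2]{Lu}. The results above concern other chains, and their proofs use bounds on derivatives of the local metric. The exact John's ellipsoid is not a differentiable function of its center, even in a cube.

This paper determines the worst-case mixing time of John's walk from a warm start. Only the radius of the walk is changed. As in \cite{GN}, we count steps and assume access to the required ellipsoids.

\medskip\noindent{\bf Notation:}
Throughout, $n\ge2$. The letters $C$ and $c$ stand for positive universal constants that may change between occurrences, and $\Otilde$ hides logarithmic factors. We write $\lambda$ for Lebesgue measure, $\pi$ for the uniform distribution on $\mK$, and $\pi_t$ for the law of the walk after $t$ steps. The start is $M$-warm if $\pi_0\le M\pi$.

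\medskip\noindent{\bf Theorem 1:}
Let $M\ge1$ and $0<\epsilon\le1/2$ satisfy $\log(M/\epsilon)\le n^{1/5}$. On any convex body, from any $M$-warm start, John's walk with radius $r=c/n$ has $d_{TV}(\pi_t,\pi)\le\epsilon$ for all
$$t\ge Cn^4\log(M/\epsilon).$$
More generally, for any $M\ge1$ and $0<\epsilon\le1/2$, let
$$L=\min\{n,\max\{n^{1/5},\log(M/\epsilon)\}\}.$$
The conclusion then holds with $r=cn^{-5/8}L^{-15/8}$ and $t\ge Cn^{13/4}L^{15/4}\log(M/\epsilon)$.

\medskip\noindent{\bf Theorem 2:}
Let $\mK$ be the Euclidean ball and let $n$ be large enough. There is a $2$-warm start from which John's walk, with any radius $0<r\le1$, satisfies $d_{TV}(\pi_t,\pi)\ge\frac16\exp(-Ct/n^4)$ for all $t$.

\medskip
The general bound in Theorem 1 improves on \cite{GN} whenever $\log(M/\epsilon)=o(n)$, and is never worse. For colder starts we introduce an \emph{anchored} walk, which takes the shape of its proposal from a random nearby point.

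\medskip\noindent{\bf Theorem 3:}
On any convex body, and for all $M\ge1$ and $0<\epsilon\le1/2$, the anchored walk has $d_{TV}(\pi_t,\pi)\le\epsilon$ for $t\ge Cn^4\log(M/\epsilon)$ from an $M$-warm start. If it starts at a point $x$ with $\frac{|p-x|}{|q-x|}\in[\eta,\eta^{-1}]$ for every chord $pq$ through $x$, where $0<\eta\le1$, then $t\ge Cn^4\big(n\log(n/\eta)+\log(1/\epsilon)\big)$ suffices.

\medskip
The corresponding bounds in \cite{GN} have $n^7$ in place of $n^4$. At the center of mass one may take $\eta=1/n$.

\section{John's Walk}
We recall the facts about John's ellipsoids that we need, and then define the two walks.

\subsection{John's Theorem}
Let $\mB$ denote the Euclidean unit ball. We use the following part of John's theorem \cite{John,Ball}.

\begin{thm}[John]
Every convex body contains a unique ellipsoid of largest volume. If that ellipsoid is $\mB$, there are finitely many unit vectors $u_i$ on the boundary of the body and weights $\mu_i>0$ such that
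\begin{equation}\label{eq:john}
\sum_i\mu_iu_iu_i^T=I,\qquad\text{and hence}\qquad\sum_i\mu_i=n.
\end{equation}
If the body is also symmetric about the origin, it is contained in $\sqrt n\,\mB$.
\end{thm}

For $x$ in the interior of $\mK$, let $\mK_x^s=\mK\cap(2x-\mK)$. The John's ellipsoid of $\mK_x^s$ has the form $\mE_x=x+E_x\mB$ with $E_x$ positive definite. It is the largest ellipsoid in $\mK$ centered at $x$. Put
$$A_x=E_x^{-2},\qquad \|h\|_x^2=h^TA_xh,\qquad V_x=\det E_x,$$
$$\mD_x(R)=\{h:\|h\|_x\le R\},\qquad \mE_x(R)=x+\mD_x(R),$$
and let $Q_x^R$ be the uniform distribution on $\mE_x(R)$. Affine maps preserve the local norms and the ratios $V_x/V_y$. By \emph{coordinates adapted to $x$} we mean those obtained by applying $E_x^{-1}$, in which $A_x=I$.

Suppose $x=0$ and $E_x=I$. Each contact point $u_i$ of $\mK_x^s$ lies on $\partial\mK$ or on $-\partial\mK$. Changing signs does not affect \eqref{eq:john}, so we always take $u_i\in\partial\mK$. A hyperplane supporting $\mK$ at $u_i$ also supports $\mB$, and therefore
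\begin{equation}\label{eq:support}
\ip{u_i}{p}\le1\qquad\text{for all }p\in\mK.
\end{equation}

\subsection{The Algorithms}
Both walks are lazy: with probability $1/2$ they stay at the current point $x$, and otherwise they take the step below.

\medskip\noindent\rule{\linewidth}{.4pt}\\
{\bf Algorithm 2.1: John's Walk Step} \cite{GN}, with radius $0<r\le1$.
\begin{enumerate}
\item Draw $y$ uniformly from $\mE_x(r)$.
\item If $x\in\mE_y(r)$, move to $y$ with probability $\min(1,V_x/V_y)$. In all other cases stay at $x$.
\end{enumerate}
\noindent\rule{\linewidth}{.4pt}\\
{\bf Algorithm 2.2: Anchored Step}, with the radii $\rho$ and $r$ of Section \ref{sec:central}.
\begin{enumerate}
\item Draw an anchor $z$ uniformly from $\mE_x(\rho)$, and then $y$ uniformly from $x+\mD_z(r)$.
\item If $z\in\mE_y(\rho)$, move to $y$ with probability $\min(1,V_x/V_y)$. In all other cases stay at $x$.
\end{enumerate}
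\noindent\rule{\linewidth}{.4pt}

\medskip
Let $q_x^R$ be the density of $Q_x^R$. The densities of a move from $x$ to $y\ne x$ under the two steps are
$$\min\big(q_x^r(y),q_y^r(x)\big)\qquad\text{and}\qquad
\int\min\big(q_x^\rho(z),q_y^\rho(z)\big)\frac{1_{\{\|y-x\|_z\le r\}}}{\lambda(\mD_z(r))}\,dz.$$
Both are symmetric in $x$ and $y$, so both walks are reversible with respect to $\pi$. Algorithm 2.2 is an instance of the general auxiliary-variable Metropolis scheme; see \cite{TP,BCM}. We write $P_x$ for the law of one non-lazy step from $x$.

\section{Analysis of Mixing Time}

\subsection{Conductance and Mixing Times}
We will control rejection only outside a set of very small measure, and use $s$-conductance to discard that set. Wu, Schmidler and Chen \cite{WSC} followed this plan for the Langevin algorithm, and Chen and Kook \cite{CK} for Dikin walks.

\begin{defn}[$s$-Conductance]
For a chain with stationary measure $\pi$, let $\Phi(S)$ be the probability that one step started from $\pi$ goes from $S$ to $\mK\setminus S$. For $0<s<1/2$, set
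$$\phi_s=\inf_{s<\pi(S)\le1/2}\frac{\Phi(S)}{\pi(S)-s}.$$
\end{defn}

\begin{thm}[Lov\'asz and Simonovits \cite{LS}]\label{thm:LS}
A lazy chain that is reversible with respect to $\pi$ and has an $M$-warm start satisfies
$$d_{TV}(\pi_t,\pi)\le Ms+M(1-\phi_s^2/2)^t.$$
\end{thm}

\subsection{Isoperimetry}
\begin{defn}[Cross-Ratio]
If $p,x,y,q$ lie in this order on a chord $pq$ of $\mK$, set
$$\sigma(x,y)=\frac{|x-y||p-q|}{|p-x||y-q|}.$$
Let $\sigma(S_1,S_2)$ be the infimum of $\sigma(x,y)$ over $x\in S_1$ and $y\in S_2$.
\end{defn}

\begin{thm}[Lov\'asz \cite{Lov}]\label{thm:iso}
Every measurable partition $\mK=S_1\cup S_2\cup S_3$ satisfies $\pi(S_3)\ge\sigma(S_1,S_2)\pi(S_1)\pi(S_2)$.
\end{thm}

We have $\sigma(x,y)\ge|x-y|/\min(|p-x|,|q-x|)$, and the endpoint nearer to $x$ lies in $\mK_x^s\subset\mE_x(\sqrt n)$. This gives the comparison from \cite{GN},
\begin{equation}\label{eq:cross}
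\sigma(x,y)\ge\|y-x\|_x/\sqrt n.
\end{equation}

\subsection{Mixing of John's Walk}
We first show that the ellipsoid is H\"older continuous in its center. For a symmetric matrix $B$, let
$$N(B)=|\tr B|+\|B\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. The trace bound and the use of an inscribed test ellipsoid in the next proof come from \cite{GN}. We apply them at distances up to order $n^{-1/2}$ and extract a Frobenius bound. The importance of that norm for sampling was shown in \cite{LLV}.

\begin{lem}\label{lem:stable}
Let $c_0=1/300$. If $A_z=I$ and $|p-z|,|q-z|\le c_0/\sqrt n$, then $\frac12I\preceq A_p\preceq2I$ and
$$|\log(V_p/V_q)|\le C\sqrt n\,|p-q|,\qquad N(A_p-A_q)^2\le C\sqrt n\,|p-q|.$$
\end{lem}
\begin{proof}
First let $q=z=0$, and assume only that $\gamma=\sqrt n\,|p|$ lies in $(0,1/100]$. Let $d_1,\dots,d_n$ be the eigenvalues of $E_p^2$. Since $\mE_p\subset\mK$, \eqref{eq:support} gives $|E_pu_i|\le1-\ip{u_i}{p}$. By \eqref{eq:john} and Minkowski's inequality,
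$$\sum_jd_j=\sum_i\mu_i|E_pu_i|^2\le(\sqrt n+|p|)^2\le n+3\gamma.$$

Now take $p=|p|e_1$ and $E=\diag(a,b,\dots,b)$, where $b^2=1-2\gamma/n$ and $a^2=b^2-\gamma$. For a unit vector $u$ with first coordinate $\tau$,
$$|p+Eu|^2=|p|^2+b^2+2|p|a\tau-\gamma\tau^2\le|p|^2+b^2+|p|^2/\gamma\le1.$$
Thus $p+E\mB\subset\mB\subset\mK$, and so $\prod_jd_j\ge a^2b^{2(n-1)}\ge1-3\gamma$. Together these bounds give
$$-4\gamma\le\sum_j\log d_j\le\sum_j(d_j-1)\le3\gamma.$$
The function $d-1-\log d$ is nonnegative, exceeds $1/10$ outside $[1/2,2]$, and is at least $(d-1)^2/8$ on that interval. Its sum over the $d_j$ is at most $7\gamma$. Hence every $d_j$ lies in $[1/2,2]$, and $\sum_j(d_j-1)^2\le56\gamma$. Using $1/d-1=(1-d)+(1-d)^2/d$, we obtain $\frac12I\preceq A_p\preceq2I$ and
\begin{equation}\label{eq:base}
|\log V_p|\le2\gamma,\qquad\|A_p-I\|_F^2\le C\gamma,\qquad|\tr(A_p-I)|\le C\gamma.
\end{equation}

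For general $q$, this case gives $A_q\preceq2I$ and $\|A_q-I\|_F\le C$. Apply \eqref{eq:base} in coordinates adapted to $q$, with $\gamma=\sqrt n\,\|p-q\|_q\le\sqrt{2n}\,|p-q|\le1/100$. It bounds $\log(V_p/V_q)$, as well as the trace and Frobenius norm of $B=E_qA_pE_q-I$. Finally, $A_p-A_q=A_q^{1/2}BA_q^{1/2}$ has Frobenius norm at most $2\|B\|_F$ and trace $\tr B+\tr(B(A_q-I))$. Both are $O(\sqrt\gamma)$.
\end{proof}

The next lemma is a standard concentration estimate.

\begin{lem}\label{lem:conc}
Let $U$ be an orthogonally invariant random vector in $\R^m$, $m\ge1$, with $|U|\le R$. Let $B$ be a fixed symmetric matrix, $D$ a fixed matrix with $m$ columns, and $\ell\ge1$. Each of the inequalities
$$|U^TBU|\le5\ell N(B)\frac{R^2}m,\qquad|DU|^2\le10\ell\|D\|_F^2\frac{R^2}m$$
fails with probability at most $2e^{-\ell}$.
\end{lem}
\begin{proof}
By conditioning on $|U|$ and scaling, we may assume $R=1$ and $U=g/|g|$ with $g$ standard Gaussian. Let $B_0=B-(\tr B)I/m$, with eigenvalues $b_j$. Then $\E[g^TB_0g\mid U]=mU^TB_0U$. If $|s|\,\|B_0\|_F\le1/4$, Jensen's inequality and $\sum_jb_j=0$ give
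$$\E e^{smU^TB_0U}\le\prod_j(1-2sb_j)^{-1/2}\le e^{2s^2\|B_0\|_F^2}\le e^{1/8}.$$
By Markov's inequality, $m|U^TB_0U|\le5\ell\|B_0\|_F\le5\ell\|B\|_F$ except with probability $2e^{-\ell}$. This proves the first claim. The second is the case $B=D^TD$, for which $N(B)\le2\|D\|_F^2$.
\end{proof}

These two lemmas let us compare uniform distributions on nearby ellipsoids.

\begin{lem}\label{lem:overlap}
Suppose $\sqrt n\,\|y-x\|_x\le\gamma\le c_0$ and $\sqrt n\,\|v\|_x\le aR$. Let $W$ be uniform in $\mD_x(R)$.
\begin{enumerate}
\item[(i)] With probability at least $0.999$, we have $\|W+v\|_y\le Re^{\kappa/n}$, where $\kappa=C(\sqrt\gamma+a+a^2)$.
\item[(ii)] There is a universal $c_1\in(0,c_0]$ such that, if $\gamma,a\le c_1$, the law of $W+v$ is within total variation distance $0.01$ of the uniform law on $\mD_y(R)$.
\end{enumerate}
In particular, taking $v=x-y$,
\begin{equation}\label{eq:overlap}
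d_{TV}(Q_x^R,Q_y^R)\le0.01\qquad\text{if }R\le1\text{ and }\|y-x\|_x\le c_1R/\sqrt n.
\end{equation}
\end{lem}
\begin{proof}
In coordinates adapted to $x$,
$$\|W+v\|_y^2=|W|^2+W^T(A_y-I)W+2\ip{A_yv}{W}+v^TA_yv.$$
By Lemma \ref{lem:stable}, and Lemma \ref{lem:conc} with $\ell=9$, this is at most $R^2(1+C(\sqrt\gamma+a+a^2)/n)$ except with probability $4e^{-9}<0.001$. This proves (i).

Let $X=v+\mD_x(R)$ and $Y=\mD_y(R)$. By (i), $\lambda(X\cap Y)\ge0.999\lambda(X)-(e^\kappa-1)\lambda(Y)$. One minus the distance in (ii) equals
$$\frac{\lambda(X\cap Y)}{\max(\lambda(X),\lambda(Y))}\ge0.999e^{-C\gamma}-(e^\kappa-1),$$
which is at least $0.99$ if $c_1$ is small.
\end{proof}

We come to the main point, which is rejection. A proposal $y=x+h$ must satisfy $\|h\|_y\le r$, so we need $h^T(A_y-A_x)h$ to be small compared with $r^2/n$. Lemma \ref{lem:conc} does not apply, because $A_y$ depends on $h$. The operator norm bound used in \cite{GN} avoids this difficulty at the price of the radius $n^{-5/2}$. We instead couple $h$ to a step whose shape is determined by an anchor $z$. After integrating over $x$, we can then hold the \emph{endpoint} fixed while the step remains random. A second, longer step makes the exceptional set exponentially small without shrinking $r$. Here both the anchor and the longer step appear only in the analysis.

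Fix $L\in[n^{1/5},n]$ and a sufficiently small universal constant $\theta>0$. In the next two lemmas, the constants $C$ do not depend on $\theta$. Set
$$r=\theta^3n^{-5/8}L^{-15/8},\qquad k=(n/L)^{1/8},\qquad\rho=\frac{\theta^2k^4}{L^2\sqrt n}.$$
Then $1\le k^2\le L\le n$ and
\begin{equation}\label{eq:scales}
\sqrt n\,\rho=\Big(\frac{\theta k^2}L\Big)^2\le\theta^2,\qquad
\sqrt n\,kr=\frac{\theta^3}{L^2},\qquad
\frac{\sqrt n\,kr}\rho=\theta\sqrt L.
\end{equation}
In particular, $kr\le\theta\rho$.

For an interior point $x$, let $\P_x$ describe the following experiment. Draw $z$ uniformly from $\mE_x(\rho)$. Given $z$, draw $(h,h')$ from the uniform law $\nu_z$ on $\mD_z(r)\times\mD_z(kr)$. Put
$$H=h+h',\qquad y=x+h,\qquad w=x+H=y+h'.$$
All matrices and Euclidean norms in this experiment are taken in coordinates adapted to $z$. The points $x,y,w$ then lie within $3\rho$ of $z$ and within $2kr$ of each other. Lemma \ref{lem:stable} and \eqref{eq:scales} give
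\begin{align}
N(A_x-I)+N(A_w-I)&\le C\theta k^2/L,\label{eq:far}\\
N(A_y-A_w)+N(A_w-A_x)&\le C\theta/L.\label{eq:near}
\end{align}
We define two exceptional events, using $\ell=30L$ in both.
\begin{itemize}
\item $F_y$: the first inequality of Lemma \ref{lem:conc} fails for $U=h$, $R=r$ and $B=A_y-A_{y+h'}$.
\item $F_w$: one of the two inequalities fails for $U=H$, $R=2kr$ and $B=D=A_w-I$.
\end{itemize}

\begin{lem}[Change of Base Point]\label{lem:base}
There is a set $\mG\subset\mK$ with $\pi(\mK\setminus\mG)\le e^{-20L}$ such that $\P_x(F_y\cup F_w)\le0.07$ for every $x\in\mG$.
\end{lem}
\begin{proof}
Let $p$ stand for either $y$ or $w$. Put $\rho'=\rho e^{L/n}\le3\rho$, and let $J_p$ be the event $z\in\mE_p(\rho')$. We first claim that, for every $x$,
\begin{equation}\label{eq:J}
\P_x(J_p)\ge0.97.
\end{equation}
By Lemma \ref{lem:overlap}(ii) with $v=0$, drawing $(h,h')$ from $\nu_x$ instead of $\nu_z$ changes the law of the experiment by at most $0.02$. After this change, $z$ is independent of $p$, and $\|p-x\|_x\le2kr$. Condition on $p$ and apply Lemma \ref{lem:overlap}(i) to the points $x,p$, with $W=z-x$, $R=\rho$ and $v=x-p$. By \eqref{eq:scales} we may take $\gamma=2\theta^3$ and $a=2\theta\sqrt L$. Thus $\kappa\le C\theta L\le L$, and \eqref{eq:J} follows.

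Next, regard $F_p$ as a condition on $(p,z,h,h')$. It makes sense for every interior point $p$, every $z\in\mE_p(\rho')$ and every $(h,h')$ in the support of $\nu_z$, since then $\|h'\|_p\le\sqrt2\,kr<1$. For \emph{fixed} $p$ and $z$, Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:fixed}
\nu_z\{(h,h'):(p,z,h,h')\in F_p\}\le4e^{-30L}.
\end{equation}
Indeed, for $F_y$ the matrix is fixed once we condition on $h'$, and $h$ remains uniform in a ball. For $F_w$ the matrix is already fixed, and $H$ is orthogonally invariant.

In the experiment we always have $V_p\le2V_x$, by Lemma \ref{lem:stable}. Hence
$$q_x^\rho(z)\,1_{J_p}\le2e^Lq_p^{\rho'}(z).$$
Now integrate over $x$, in the original coordinates. For fixed $(z,h,h')$ the map $x\mapsto p$ is a translation, and the measure $\nu_z$ does not involve $x$. Fubini's theorem and \eqref{eq:fixed} therefore give
\begin{align*}
\int_\mK\P_x(F_p\cap J_p)\,dx
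&\le2e^L\int_\mK\int q_p^{\rho'}(z)\int1_{F_p}(p,z,h,h')\,d\nu_z(h,h')\,dz\,dp\\
&\le8e^{-29L}\lambda(\mK).
\end{align*}
Let $\mG$ be the set of interior points $x$ with $\P_x(F_y\cap J_y)+\P_x(F_w\cap J_w)\le0.01$. By Markov's inequality, $\pi(\mK\setminus\mG)\le1600e^{-29L}\le e^{-20L}$. The bound on $\P_x(F_y\cup F_w)$ follows from \eqref{eq:J}.
\end{proof}

\begin{lem}[Rejection]\label{lem:reject}
John's walk satisfies $d_{TV}(P_x,Q_x^r)\le1/8$ for every $x\in\mG$. If $r\le\theta n^{-5/2}$, this holds at every interior point.
\end{lem}
\begin{proof}
Fix $x\in\mG$, run the experiment, and put $\Delta=A_w-A_x$. Then
\begin{equation}\label{eq:split}
\|h\|_y^2-\|h\|_x^2=h^T(A_y-A_w)h+h^T\Delta h.
\end{equation}
We discard $F_y\cup F_w$. We also discard the failure events of five applications below of an inequality from Lemma \ref{lem:conc}, each with $\ell=9$. By \eqref{eq:near} and the definition of $F_y$, the first term in \eqref{eq:split} is at most $C\theta r^2/n$.

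For the second term, we begin by showing that
\begin{equation}\label{eq:long}
|H^T\Delta H|\le C\theta k^4\frac{r^2}n,\qquad|\Delta H|\le C\theta k^2\frac r{\sqrt n}.
\end{equation}
With $A_w-I$ in place of $\Delta$, these bounds follow from the definition of $F_w$, from \eqref{eq:far}, and from $k\le\sqrt L$. With $A_x-I$ in place of $\Delta$, they follow from \eqref{eq:far} and Lemma \ref{lem:conc}, because this matrix is fixed given $z$. Subtracting gives \eqref{eq:long}.

Write $h=\alpha H+u$ with $u\perp H$. Given $z$ and $h$, the vector $H$ is uniform in a ball of radius $kr$. So $|H|\ge kr/10$ except with probability $10^{-n}\le0.01$. By Lemma \ref{lem:conc}, $|\ip h{h'}|\le Ckr^2/\sqrt n\le Cr^2$. Thus
$$|\alpha|=\frac{\big||h|^2+\ip h{h'}\big|}{|H|^2}\le\frac C{k^2}.$$

Given $z$ and $H$, the matrix $\Delta$ is fixed and $h$ is uniform in $r\mB\cap(H+kr\mB)$. Hence $u$ is orthogonally invariant in $H^\perp$, and $|u|\le r$. The compression $\Delta'$ of $\Delta$ to $H^\perp$ has $N(\Delta')\le2N(\Delta)$. Lemma \ref{lem:conc} in dimension $n-1$, with \eqref{eq:near} and \eqref{eq:long}, yields
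$$|u^T\Delta u|\le C\theta\frac{r^2}n,\qquad
|\ip u{\Delta H}|\le C|\Delta H|\frac r{\sqrt n}\le C\theta k^2\frac{r^2}n.$$
The powers of $k$ now cancel:
$$|h^T\Delta h|\le\alpha^2|H^T\Delta H|+2|\alpha||\ip u{\Delta H}|+|u^T\Delta u|\le C\theta\frac{r^2}n.$$

The discarded events have total probability at most $0.07+0.01+10e^{-9}<0.09$. By Lemma \ref{lem:overlap}(ii), the law of $h$ is within $0.01$ of the uniform law on $\mD_x(r)$. So for $h$ uniform in $\mD_x(r)$, which is the actual proposal, with probability at least $0.9$ we have
\begin{equation}\label{eq:accept}
\|h\|_{x+h}^2\le\|h\|_x^2+C\sqrt\theta\,r^2/n.
\end{equation}
If $r\le\theta n^{-5/2}$, then \eqref{eq:accept} holds for every interior $x$ and every $h\in\mD_x(r)$, directly by Lemma \ref{lem:stable}.

The right side of \eqref{eq:accept} is at most $r^2$ with probability $(1-C\sqrt\theta/n)^{n/2}\ge1-C\sqrt\theta$. The volume test rejects with probability at most $C\sqrt n\,r\le C\theta$. The total rejection probability, which equals $d_{TV}(P_x,Q_x^r)$, is therefore at most $0.1+C\sqrt\theta\le1/8$.
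\end{proof}

The passage to conductance follows \cite{Lov} and \cite{GN}, with an allowance for the exceptional set.

\begin{thm}[Conductance Lower Bound]\label{thm:cond}
Let $0<r\le1$ and $\delta=c_1r/n$. Let $P$ be reversible with respect to $\pi$, and suppose $d_{TV}(P_x,Q_x^r)\le1/8$ on a set $\mG$ with $\beta=\pi(\mK\setminus\mG)<\delta/16$. Then the lazy chain has $\phi_s\ge\delta/96$ for $8\beta/\delta<s<1/2$. From an $M$-warm start,
\begin{equation}\label{eq:mix}
d_{TV}(\pi_t,\pi)\le8M\beta/\delta+M\exp(-c\delta^2t).
\end{equation}
\end{thm}
\begin{proof}
Given $S$ with $\pi(S)\le1/2$, define
$$S_1=\{x\in\mG\cap S:P_x(\mK\setminus S)<1/3\},\qquad S_2=\{y\in\mG\setminus S:P_y(S)<1/3\},$$
and $S_3=\mK\setminus(S_1\cup S_2)$. For $x\in S_1$ and $y\in S_2$ we have $d_{TV}(P_x,P_y)>1/3$, so $d_{TV}(Q_x^r,Q_y^r)>1/12$. By \eqref{eq:overlap} and \eqref{eq:cross}, $\sigma(S_1,S_2)\ge\delta$.

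If $\pi(S_3)\le\pi(S)/2$, then $\pi(S_1)\ge\pi(S)/2$ and $\pi(S_2)\ge1/4$, and Theorem \ref{thm:iso} gives $\pi(S_3)\ge\delta\pi(S)/8$. The same bound is trivial in the other case. From each point of $S_3\cap\mG$, the lazy chain crosses between $S$ and its complement with probability at least $1/6$. By reversibility,
$$\Phi(S)\ge\frac{\pi(S_3)-\beta}{12}\ge\frac\delta{96}\Big(\pi(S)-\frac{8\beta}\delta\Big).$$
This bounds $\phi_s$. Letting $s$ decrease to $8\beta/\delta$ in Theorem \ref{thm:LS} gives \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Take $L$ as in the theorem and $r=\theta^3n^{-5/8}L^{-15/8}$, with $\theta\le c_1/16$. Note that $\theta^3n^{-5/2}\le r\le\theta^3/n$.

If $L=n$ or $n\le1/\theta$, then $r\le\theta n^{-5/2}$, and Lemma \ref{lem:reject} gives \eqref{eq:mix} with $\beta=0$. Otherwise $L\ge\log(M/\epsilon)$, $1/\theta<n$ and $\beta\le e^{-20L}$. Using $n\le L^5$ and $\log L\le L/e$, we get
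$$\frac{8\beta}\delta\le\tfrac12\theta^{-4}n^{7/2}e^{-20L}\le\tfrac12L^{75/2}e^{-20L}\le\tfrac12e^{-L}\le\frac\epsilon{2M}.$$
In both cases the right side of \eqref{eq:mix} is at most $\epsilon$ once $t\ge C(n/r)^2\log(M/\epsilon)$. Finally, $(n/r)^2=\theta^{-6}n^{13/4}L^{15/4}$. When $L=n^{1/5}$, this equals $\theta^{-6}n^4$, and $r=\theta^3/n$.
\end{proof}

\subsection{A Matching Lower Bound}
On the ball, John's ellipsoids are so flat that the distance from the walk to the boundary changes very slowly.

\begin{lem}\label{lem:ball}
Let $\mK=\mB$ and $x=|x|e_1$ with $0<|x|<1$. Then $E_x=\diag(a,b,\dots,b)$, where
$$\sqrt n\,|x|a=b^2-a^2\qquad\text{and}\qquad b^2\le1-|x|^2.$$
\end{lem}
\begin{proof}
The form of $E_x$ follows from uniqueness and symmetry. For a unit vector $u$ with first coordinate $\tau$,
$$|x+E_xu|^2=\psi(\tau):=|x|^2+b^2+2|x|a\tau-(b^2-a^2)\tau^2\le1.$$
Since $|x|a>0$, the function $\psi$ has a unique maximizer $\tau_*$ on $[-1,1]$, and $\tau_*>0$. The vectors $u_i$ in \eqref{eq:john} satisfy $x+E_xu_i\in\partial\mB$, so all of them have first coordinate $\tau_*$. Then \eqref{eq:john} gives $n\tau_*^2=1$. The maximizer is thus interior, and the two claims are $\psi'(n^{-1/2})=0$ and $\psi(0)\le1$.
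\end{proof}

\begin{proof}[Proof of Theorem 2]
At $x=|x|e_1$, the direction $e$ of a proposal is distributed as $E_xg/|E_xg|$, where $g=(g_1,g')$ is standard Gaussian. This holds for every $r$. By Lemma \ref{lem:ball},
$$|\ip xe|\le\frac{|x|a|g_1|}{b|g'|}\le\frac b{\sqrt n}\frac{|g_1|}{|g'|},\qquad\text{so}\qquad
\E\ip xe^4\le\frac{3(1-|x|^2)^2}{n^2(n-3)(n-5)}$$
for $n\ge6$.

Let $X\sim\pi$ and let $Y$ be the next state. If the walk moves in direction $e$, then $|Y|^2-|X|^2=\ip Ye^2-\ip Xe^2$. The pair $(X,Y)$ is exchangeable, and $\E(1-|X|^2)^2=8/((n+2)(n+4))$. Therefore
$$\E\big(|Y|^2-|X|^2\big)^2\le2\,\E\big[\ip Xe^4\,1_{\{Y\ne X\}}\big]\le Cn^{-6}.$$

Let $f(x)=2|x|^n-1$. Under $\pi$ it is uniform on $[-1,1]$, and $|f(y)-f(x)|\le n\big||y|^2-|x|^2\big|$. So the lazy transition operator $T$ on $L^2(\pi)$ satisfies
$$\ip f{(I-T)f}\le Cn^{-4},\qquad\ip ff=1/3.$$
The spectrum of $T$ lies in $[0,1]$. Jensen's inequality for the spectral measure of $f$ gives $\ip f{T^tf}\ge\frac13(1-Cn^{-4})^t$ for large $n$. The start $d\pi_0=(1+f)\,d\pi$ is $2$-warm, and since $|f|\le1$,
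$$d_{TV}(\pi_t,\pi)\ge\frac12\int f\,d\pi_t=\frac12\ip f{T^tf}\ge\frac16e^{-Ct/n^4}.$$
\end{proof}

\subsection{Mixing from a Central Point}\label{sec:central}
Lemma \ref{lem:ball} also shows that John's walk with radius $c/n$ needs a warm start. The lemma gives $a\le b\le1$, and hence $a^2(1+\sqrt n\,|x|)\le1$. A move from the center of the ball to $x$ requires $|x|\le ra$. The probability of leaving the center is therefore at most
$$\max\big\{2^{-n},(1+\sqrt n\,r/2)^{-n/2}\big\},$$
which is $e^{-\Omega(\sqrt n)}$ for $r=c/n$. The anchored walk has no such traps. We run it with
$$\rho=c_1/\sqrt n,\qquad r=c_1\rho/\sqrt n=c_1^2/n.$$
By Lemma \ref{lem:stable}, its proposals lie in the interior of $\mK$.

\begin{lem}\label{lem:anchored}
The anchored walk satisfies $d_{TV}(P_x,Q_x^r)\le0.02$ at every interior point $x$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:overlap}(ii) with $v=0$, the law of $(z,y)$ is within $0.01$ of $Q_x^\rho\otimes Q_x^r$. Under this product law, the probability of rejection given $y$ is
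$$1-\int\min\big(q_x^\rho(z),q_y^\rho(z)\big)\,dz=d_{TV}(Q_x^\rho,Q_y^\rho).$$
This is at most $0.01$ by \eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem 3]
By Lemma \ref{lem:anchored}, Theorem \ref{thm:cond} applies with $\beta=0$. It gives $d_{TV}(\pi_t,\pi)\le M\exp(-ct/n^4)$, which proves the first claim.

For the second we wait for the first move, as in \cite{GN}. The chord condition gives $x+\eta(\mK-x)\subset\mK_x^s\subset\mE_x(\sqrt n)$, so
$$\lambda(\mD_x(r))\ge(r\eta/\sqrt n)^n\lambda(\mK).$$
The lazy walk leaves $x$ with probability at least $0.49$ per step. By Lemma \ref{lem:stable}, the density of a move is at most $C/\lambda(\mD_x(r))$. The position after the first move is independent of the time of that move, and its law is $M$-warm with $M=C(\sqrt n/(r\eta))^n$. Hence
$$d_{TV}(\pi_t,\pi)\le0.51^{\lfloor t/2\rfloor}+M\exp\big(-ct/(2n^4)\big).$$
Since $\log M\le Cn\log(n/\eta)$, the claim follows.
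\end{proof}

\section{Conclusion}
With the best choice of radius, John's walk has worst-case mixing time $\Theta(n^4)$ from a warm start, and the Euclidean ball is a worst case up to constants. The upper bound uses only H\"older continuity of the ellipsoids and depends on $\mK$ only through its dimension. For the anchored walk, the bound $O(n^4\log(M/\epsilon))$ holds without any restriction on $M/\epsilon$. We do not know whether Theorem 1 is sharp when $\log(M/\epsilon)$ is much larger than $n^{1/5}$, or whether the extra factor of $n$ for a central start in Theorem 3 is necessary.

\end{document}
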